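\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\title{A four-thirds law for equilibrium selection\\
in cyclic three-player games on a ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent {\bf Abstract}: We study log-linear dynamics with noise $1/\beta$ on a
ring where each agent plays one three-player game with his two neighbors. There
are three strict equilibria: $A$ is invaded by $B$, $B$ by $C$, and $C$ by $A$.
The mistakes which start the invasions of $C$ and of $B$ cost $r$ and $s>r$, and
all other mistakes cost more than $4r/3$. We prove that at low noise a large
population plays $A$ if $s<4r/3$ and $B$ if $s>4r/3$. If both mistakes in the $A$
equilibrium cost more than $s$, then $A$ alone is stochastically stable for every
number of players. Above the threshold, the two notions of stability then select
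different equilibria, and the selection changes at $e^{(2r/3+o(1))\beta}$ players.
This happens even in games of common interest.

\section{Introduction}

A population of locally interacting agents usually has several Nash
configurations. A standard way of choosing among them is to let the agents make
rare mistakes and to examine the stationary state of the resulting Markov chain
\cite{foya,blume,ellis1,ellis2}. Two limits are involved. Stochastic stability
sends the noise to zero for a fixed number of players. Low-noise ensemble
stability first sends the number of players to infinity.

Mi\c{e}kisz \cite{mie} compared the two notions in three-player games. For
potential games on the triangular lattice, he showed that ensemble stability can
break a tie between stochastically stable configurations. He then placed the
players on a ring, each playing a single game with his two neighbors. Such a
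spatial game need not have a potential even if the elementary game has one, and he
found that its stochastically stable configuration may depend on the number of
players. Ensemble stability on the ring was not examined. We ask the following
question. If one configuration of the ring is the only stochastically stable one
for {\em every} number of players, must a large population play it at low noise?

We show that with three strategies the answer is no, even if the three
participants of the elementary game have the same payoff function. For an open
class of games with cyclic invasions we find where the agreement ends. Stochastic
stability depends on which mistakes are more costly. Ensemble stability depends on
whether the ratio of two costs exceeds $4/3$. We also find the exponential order
of the population size at which stochastic stability stops giving the right
prediction.

The closest earlier work is \cite{mie2,mie3}, where a disagreement of this kind
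was conjectured, and observed in simulations, for a nonpotential two-player game
with three strategies. We do not treat that particular game. We know of no earlier
proof of such a disagreement for log-linear dynamics on a ring, and of no earlier
appearance of the threshold. One-dimensional cyclic systems were studied in
\cite{brgr}. Their description by moving fronts is used in \cite{fkb} and, with
mutations which treat the three species alike, in \cite{wrf}. It is known from
\cite{tain,frab} that changing the strength of one species in a cycle may benefit
an unexpected one. The exponents $1/3$ and $2/3$ below are familiar from
diffusion-limited reactions with a source \cite{racz}.

Section 2 describes the games and Section 3 states the results. In Section 4, we
estimate the duration of an invasion. Sections 5 and 6 treat the two sides of the
threshold. A summary is given in Section 7.

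\section{Cyclic three-player games on a ring}

There are $N\geq 3$ players on a ring, with strategies $A$, $B$, $C$. In a
configuration $X$, player $i$ receives $U(X_i;X_{i-1},X_{i+1})$, where
$U(x;y,z)=U(x;z,y)$. At each step, a uniformly chosen player $i$ revises his
strategy and adopts $x$ with probability proportional to
$e^{\beta U(x;X_{i-1},X_{i+1})}$. The stationary state is denoted by
$\mu_N^\beta$. The {\bf cost} of playing $x$ against $(y,z)$ is
$\max_{x'}U(x';y,z)-U(x;y,z)$. A choice with a positive cost is a {\bf mistake}.
We assume the following throughout.

\begin{itemize}
\item[(H1)] The unique best response to $(x,x)$ is $x$. The unique best responses
to $(A,B)$, $(B,C)$, $(C,A)$ are $B$, $C$, $A$ respectively.
\item[(H2)] Playing $A$ against $(C,C)$ costs $r$, and playing $C$ against $(B,B)$
costs $s>r$. Each of the other ten mistakes costs more than $4r/3$.
\end{itemize}

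\noindent These conditions define an open set of payoffs. The Nash configurations
are the homogeneous ones, $X^A$, $X^B$, and $X^C$. In Theorems 1 and 3 we also
assume

\begin{itemize}
\item[(H3)] Both mistakes against $(A,A)$ cost more than $s$.
\end{itemize}

\noindent If $s<4r/3$, then (H3) follows from (H2).

As an example, let $3<s<6$ and let the payoff be the following symmetric function
of the three strategies:
$$
\begin{array}{cccccccccc}
AAA&BBB&CCC&AAB&ABB&BBC&BCC&CCA&CAA&ABC\\ \hline
34&18&25&6&12&18-s&19&22&28&0
\end{array}
$$
This elementary game has common interests, so it is its own potential. It
satisfies (H1)--(H3) with $r=3$. Three-player interactions are essential for such
an example. If an agent plays with each neighbor a two-player game with a
symmetric potential $\rho$, then $y$ is a better response than $x$ to $(x,y)$
exactly when $\rho(y,y)>\rho(x,x)$, and (H1) is impossible.

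\section{Stochastic stability versus ensemble stability}

We use the notions of \cite{foya} and \cite{mie}.

\begin{defi}
A configuration $X$ is {\bf stochastically stable} if
$\lim_{\beta\to\infty}\mu_N^\beta(X)>0$. A homogeneous configuration $X^x$ is
{\bf low-noise ensemble stable} if
$$\lim_{\beta\to\infty}\limsup_{N\to\infty}\mu_N^\beta(X_i\neq x)=0.$$
\end{defi}

\begin{theo}
Under (H1)--(H3), $X^A$ is the only stochastically stable configuration for every
$N\geq3$.
\end{theo}

\noindent {\bf Proof}: Let a domain be a maximal interval of equal strategies. In
a nonhomogeneous configuration, some domain can be removed, site by site, by best
responses. Hence the recurrent classes of the noiseless dynamics are $X^A$, $X^B$,
$X^C$. The stochastically stable ones are the roots of the cheapest directed
spanning trees on these three states, where an edge has the least total cost of a
path between its endpoints \cite{young}. The tree $X^B\to X^C\to X^A$ costs at
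most $s+r$. A tree with another root has an edge leaving $X^A$, which costs more
than $s$, and a second edge, which costs at least $r$. \hfill$\square$

\medskip
Our main result is the following.

\begin{theo}
Assume (H1) and (H2), and let $\gamma>2r/3$.
\begin{itemize}
\item[(a)] If $s<4r/3$, then
$\sup_{N\geq e^{\gamma\beta}}\mu_N^\beta(X_i\neq A)\to0$ as $\beta\to\infty$.
\item[(b)] If $s>4r/3$, then
$\sup_{N\geq e^{\gamma\beta}}\mu_N^\beta(X_i\neq B)\to0$ as $\beta\to\infty$.
\end{itemize}
In particular, $X^A$ is low-noise ensemble stable in case (a) and $X^B$ in
case (b).
\end{theo}

The exponent $2r/3$ in (b) cannot be lowered.

\begin{theo}
Assume (H1)--(H3) and $s>4r/3$, and let $0<\gamma<2r/3$. Then
$\inf_{3\leq N\leq e^{\gamma\beta}}\mu_N^\beta(X^A)\to1$ as $\beta\to\infty$.
\end{theo}

In our example with $s=5$, populations smaller than about $e^{2\beta}$ play the
best equilibrium, with the payoff 34. Larger ones play the worst, with the
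payoff 18.

Here is the heuristic reason. Let $p\asymp e^{-\beta r}$ and
$q\asymp e^{-\beta s}$ be the probabilities of the two mistakes named in (H2). A
droplet of $C$ grows in $X^B$, and droplets of $A$ appear inside it. All fronts
have the same mean speed, so $A$ can catch up with the front of $C$ only by a
fluctuation. An $A$ appears within a distance $w$ of that front after a time
$1/(pw)$, and then needs a time $w^2$ to reach it. The invasion therefore stops
after a time $\tau=p^{-2/3}$. It leaves an interval of $A$, which $B$ takes back.
Such episodes cover a fraction $q\tau^2$ of space-time, and this is small exactly
when $s>4r/3$. Proofs are given in the next three sections.

Two strategies are not enough for this effect. Suppose that $X^A$ and $X^B$ are
strict equilibria and $B$ is the unique best response to $(A,B)$. One mistake
leads from $X^A$ to $X^B$ and at least $\lfloor N/2\rfloor$ are needed to return,
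so $X^B$ is stochastically stable for large $N$. The block argument of Section 5,
with no $C$ to remove, shows that it is also low-noise ensemble stable.

\section{Fronts and gaps}

Let each player revise at the times of a Poisson process of rate one. This does
not change $\mu_N^\beta$. Let $m>4r/3$ be the least cost of the other ten mistakes
and put $\eta=2e^{-\beta m}$. Independently, each revision is an {\bf $A$-mark}
with probability $p$, a {\bf $C$-mark} with probability $q$, an {\bf error} with
probability $\eta$, and is plain otherwise. At an $A$-mark, a player with two $C$
neighbors chooses $A$. At a $C$-mark, a player with two $B$ neighbors chooses $C$.
Errors are randomized so as to produce the other ten mistakes with the right
probabilities. In all remaining cases the player chooses the best response.

For a small $\theta\in(0,1/100)$ we put
$$
\tau=p^{-2/3},\qquad \lambda=\beta^2,\qquad \ell=\tau^{1-6\theta},\qquad
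R=\lambda^2\sqrt\ell,
$$
$$
T_0=\tau^{1+\theta},\qquad T=\tau^{1+2\theta},\qquad M=\tau^{1+3\theta},
$$
and we ignore rounding. Note that $pRT=\lambda^2\tau^{-\theta}\to0$. We take
$\theta$ so small that $\eta M^2\to0$, $qT^{3/2}\to0$, and
\begin{equation}
qM^2\to0\ \mbox{ if }s>4r/3,\qquad
q^{-1/2}=o(\tau^{1-20\theta})\ \mbox{ if }s<4r/3. \label{theta}
\end{equation}
We also require $M\leq e^{\gamma\beta}$ in Theorem 2 and
$e^{\gamma\beta}\leq\ell/10$ in Theorem 3. Positive constants independent of
$\beta$ and $N$ are denoted by $K$ and $\kappa$. An event holds {\em with
overwhelming probability} (w.o.p.) if it fails with probability $O(\tau^{-k})$ for
every $k$, uniformly in the initial configuration.

The rest of this section and all the lemmas concern the dynamics in which errors
are treated as plain revisions, on a ring of at most $M$ sites, up to time $M$.

\medskip
\noindent{\bf Walkers.} A {\em right walker} lives on bonds and jumps from
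$(i-1,i)$ to $(i,i+1)$ when $i$ revises. Left walkers are defined symmetrically.
Two walkers of the same direction are called parallel. They keep their order, and
their distance is a symmetric random walk until they coalesce. By Poisson tail
bounds and a union bound, w.o.p.
\begin{equation}
\mbox{every walker makes } u\pm\lambda(1+\sqrt u)
\mbox{ steps in every time interval of length } u. \label{walk}
\end{equation}
We work on this event. In particular, the distance between parallel walkers
changes by less than $R/2$ during a time $100\ell$.

A best response is always the strategy of a neighbor. Thus each $A$ can be traced
back in time along a path of $A$'s, which ends at time zero or at an $A$-mark.
Apart from marks, no strategy spreads faster than walkers. The same is true of the
disagreement between two copies of the process which use the same revisions.

A mark at $i$ is a {\em seed} if, during the next unit of time, $i+1$ revises and
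$i$ does not. An $A$-seed with no $B$ nearby leaves two adjacent $A$'s. Since
$p\tau^{1.6}=\tau^{0.1}$, w.o.p.
\begin{equation}
\mbox{every space-time square of side }\tau^{0.8}\mbox{ contains an $A$-seed.}
\label{seed}
\end{equation}

\noindent{\bf Gaps.} A {\em front} is a bond between two domains. Under best
responses, it follows the walker directed into the invaded domain. The only
exception is that a domain of width one disappears when its site revises.

If $B$ is present, a {\em gap} is a maximal interval without $B$. A gap is born at
a $C$-mark. It dies when it has width one and its site turns to $B$. Two gaps
merge when the $B$-domain between them disappears; we also speak of merging when
the last $B$-domain on the ring disappears. Gaps never split.

The two boundary bonds of a gap are its {\em ends}. An end is an $A$-end or a
$C$-end according to the last site of the gap. A $C$-end follows the outward
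walker and an $A$-end the inward one. The type of an end can change in two ways,
written here for a right end:
$$
ACB\to ABB,\qquad\qquad CAB\to CCB .
$$
In the first case we say that the end {\em closes}. (A $C$-mark can also change a
gap of width one.) An end never moves inward faster than the inward walker and,
apart from mergers, never moves outward faster than the outward walker.

A mark is {\em near} if it falls within the distance $R$ of an existing end, and
{\em distant} otherwise. The following is a consequence of (\ref{walk}).

\begin{itemize}
\item[(P)] Suppose that a $C$-end follows its walker during $[t,t']$, where
$t'-t\leq100\ell$, and closes at $t'$. Then the $A$ which reaches it descends
either from an $A$ lying within the distance $R$ of this end at time $t$, or from
a near $A$-mark in $[t,t']$.
\end{itemize}

\noindent Indeed, any other $A$ stays behind a parallel walker which starts more
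than $R$ behind the end.

\begin{lemma}
Consider a gap at a fixed time. W.o.p., within the time $T_0$ it dies, becomes
free of $C$, merges, or receives a $C$-mark while it has width one.
\end{lemma}

\noindent {\bf Proof}: Until it merges or receives such a mark, the gap evolves
like a single gap on the infinite line, surrounded by $B$, without $C$-marks. We
show that such a gap, of any width up to $M$, loses all its $C$'s within a time
$K\tau$ with probability at least $\kappa$. The lemma follows by repeating the
attempt $\tau^\theta/K$ times. Put $w=\sqrt\tau$, so that $pw\tau=1$. A site of
the gap is {\em deep} if its distance from both ends is at least $w$. In each step
below we stop if no $C$ is left.

{\em Step 1. A deep $A$ appears within a time $K\tau$ with probability at least
$\kappa$.} First ignore the marks. Then no front between $A$ and $C$ is ever
created. At time $10w$, an $A$-domain with $C$ on both sides is bounded by walkers
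which have diverged since time zero, so it contains a deep site. If there is no
deep $A$, the gap therefore consists of one $C$-domain and at most two $A$-domains
at its ends, of widths at most $2w+1$. While the $C$-domain exists, each of them
is bounded by parallel walkers and disappears when they coalesce. With probability
at least $1/2$, both pairs coalesce within a time $K\tau$. Then no $C$ is left or
the gap consists of $C$ only. In the latter case it dies or grows, and if it
grows, it soon has width at least $4w$ for a time $\tau$.

Now condition on the revision times and restore the marks. With probability
$1-o(1)$, the above evolution has $O(1/p)$ revisions at sites of the gap which are
not deep and, in the growing case, at least $1/p$ revisions at deep sites. With
probability at least $\kappa$, none of the former is marked and, in the growing
case, one of the latter is. The two evolutions agree until the first mark in the
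gap, and a deep mark produces a deep $A$.

{\em Step 2. A wide $A$-domain appears.} As long as the gap contains $C$, an
$A$-domain has $B$ on at most one side. If its width is at least two, the width
decreases by one at a rate at most one. It increases at a rate at least one,
except that one increase may be lost when an end closes. The width thus dominates
a symmetric random walk minus one, until it falls to one.

With probability at least $\kappa$, a deep $A$ belongs after a unit of time to a
domain of width at least two. This domain grows to the width $w/3$ before it can
touch an end. By the random walk comparison, for every fixed $K_0$ it reaches the
width $K_0w$ within a further time $\tau$ with probability at least
$\kappa(K_0)>0$. Call it $H$.

{\em Step 3. $H$ reaches the ends.} We claim that, with probability at least
$\kappa_0>0$ independent of $K_0$, within the time $3\tau$ the domain $H$ touches
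the right end or disappears. Wait until $H$ is within $3w$ of the right end, or an
$A$-mark falls in the gap at a distance between $w$ and $2w$ from this end. This
takes less than $\tau$ with probability at least $1/2$.

In the second case, with probability at least $\kappa$ the mark yields an
$A$-domain $H'$ of width at least $w/3$, as in Step 2. It survives for the time
$5\tau^{0.8}$ with probability $1-o(1)$. There is no $B$ between $H$ and $H'$, so
by (\ref{seed}) they have joined by then, unless $H$ has disappeared. In both
cases the right front of $H$ is now within $4w$ of the right end. The right
walkers started at these two bonds coalesce within the time $\tau$ with
probability at least $\kappa$. The front of $H$ keeps up with the first of them
until it becomes the end, and the end does not overtake the second. This proves
the claim.

Once $H$ touches an end, it does so for as long as it exists. We repeat Step 3 on
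the left. By Kolmogorov's inequality, the probability that $H$ disappears during
these $6\tau$ units of time, while $C$ is present, is at most $K/K_0^2$. We choose
$K_0$ to make this less than $\kappa_0^2/2$. If $H$ touches both ends, no $C$ is
left. \hfill$\square$

\medskip
By a union bound, we may assume that the conclusion of Lemma 1 holds for all gaps
at all multiples of $T_0$.

\section{Above the threshold}

In this section $s>4r/3$.

\begin{lemma}
Consider a ring of at most $300T$ sites without $C$-marks. W.o.p., at time $T$
there is no $C$ or no $B$. If the ring has at least $\tau$ sites, then w.o.p.
there is no $C$.
\end{lemma}

\noindent {\bf Proof}: No gaps are born. Divide time into rounds of length
$u=T/\lambda\gg T_0$. Take a gap of width at most $u$ at the beginning of a round.
If it does not merge, it is free of $C$ after the time $2T_0$. Then both its ends
move inward, and it dies before the round is over. At most $300\lambda$ gaps are
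wider than $u$. A round which begins with $n$ gaps therefore ends with at most
$n/2+300\lambda$.

Since $\lambda\gg\log T$, only $O(\lambda)$ gaps are left at time $T/4$. Hence one
of the intervals $[jT_0,(j+1)T_0]\subset[T/4,T/2]$ contains no merger. If $B$ is
still present at its end, then no $C$ is left, by Lemma 1. If $B$ has disappeared
and the ring has at least $\tau$ sites, then $A$ covers the ring before time $T$,
by (\ref{seed}). \hfill$\square$

\medskip
\noindent {\bf Proof of Theorem 2(b)}: We start from $\mu_N^\beta$. Divide the
ring into $n\geq\tau^\theta/11$ blocks of lengths between $10T$ and $11T$, and
divide time into steps of length $20T$. The window of a block consists of the 21
blocks centered at it. During a step, we compare the process with the one obtained
by closing this window into a ring. By (\ref{theta}), with probability $1-o(1)$
the window contains no errors and no $C$-marks. By (\ref{walk}), the two processes
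then agree on the three central blocks.

By Lemma 2, the small ring contains no $C$ after the time $T$. From then on, a
$B$-domain of width at least two grows along its outward walkers. This has two
consequences, both uniform in the configuration at the beginning of the step.
\begin{itemize}
\item[(i)] If the central block is filled with $B$, then with probability $1-o(1)$
the three central blocks are filled with $B$ at the end of the step. Indeed, the
block loses at most $2T$ sites on each side before $C$ disappears, and gains at
least $18T$ afterwards.
\item[(ii)] In any case, the central block is filled with $B$ at the end of the
step with probability at least $e^{-K\beta}$. It suffices that two adjacent
players in its middle choose $B$ just after the time $T$, and that there are no
other errors or $C$-marks.
\end{itemize}
Let $k_0=e^{2K\beta}$. By (ii), with probability $1-o(1)$ block 0 is filled with
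$B$ after some step before the $k_0$-th. We restart at the first such step.

Given the past, the events in (i) are independent for blocks with disjoint
windows. By \cite{lss}, Bernoulli variables with a fixed range of dependence and
means $1-o(1)$ dominate independent ones with means $1-\epsilon$, where
$\epsilon=o(1)$. The blocks filled with $B$ thus dominate oriented site
percolation of density $1-\epsilon$, with edges from $(j,k)$ to $(j',k+1)$ for
$|j-j'|\leq1$.

We apply the usual contour estimate \cite{durr}. If $(0,0)$ is not connected to
$(0,k)$, a contour separates these points. A given contour of length $h$ does so
with probability at most $\epsilon^{\kappa h}$. It either passes within $O(h)$ of
one of the two points or has length at least $\kappa n$. For $k\leq k_0$, the
probability that there is no connection is therefore at most
$$
\sum_{h\geq1}Kh^2\,3^h\epsilon^{\kappa h}
+k_0\sum_{h\geq\kappa n}Kh\,3^h\epsilon^{\kappa h}=o(1),
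$$
because $n$ is at least exponential in $\beta$. Hence block 0 is filled with $B$
after step $k_0$ with probability $1-o(1)$. Stationarity completes the proof.
\hfill$\square$

\medskip
\noindent {\bf Proof of Theorem 3}: Now $N\leq\ell/10$ and $(q+\eta)NT\to0$. We
bound the mean time needed to reach $X^A$. By Lemma 2, from any configuration,
with probability $1-o(1)$ either $B$ or $C$ disappears within the time $T$. If
only $A$ and $B$ remain, every $A$-domain is bounded by converging walkers. Thus
by time $2T$ the configuration is $X^B$ or contains no $B$.

From $X^B$, with probability at least $\kappa qNT$ a $C$-seed appears within the
next $T$ units of time, and no other $C$-mark or error occurs for a time $2T$. The
probability of a near $A$-mark during the time $\ell$ after the seed is
$O(pR\ell)=o(1)$. If there is none, the ends of the new gap do not close, by (P),
and the gap covers the ring. Hence the mean time to reach a configuration without
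$B$ is at most $K/(qN)$.

From such a configuration, with probability at least $\kappa$ an $A$-seed appears
and covers the ring within the time $1/(pN)+T$, before any error. Since $p>q$ and
$T=o(1/(qN))$, the mean hitting time of $X^A$ is at most $K/(qN)$ from every
configuration. By (H3), the process leaves $X^A$ at a rate $o(qN)$. Therefore
$1-\mu_N^\beta(X^A)=o(1)$, uniformly in $N$. \hfill$\square$

\section{Below the threshold}

In this section $s<4r/3$. A long interval of $B$ is now quickly destroyed.
However, $B$ might occupy most of the ring in the form of thin travelling domains
separated by narrow gaps. We exclude this by proving that there are few gaps. We
work on a ring of $M$ sites, with an arbitrary initial configuration.

The gaps present at time zero are {\em old}. A gap born later is {\em young} until
its width reaches $\ell$, it merges with an old gap, or a near mark falls in it.
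Then it becomes old. A gap born at a near mark is old at once. Young gaps have the
following property.

\begin{itemize}
\item[(Y)] Each end of a young gap is a $C$-end which has followed the outward
walker from a distant $C$-mark. That mark occurred less than $\ell$ units of time
ago.
\end{itemize}

\noindent Indeed, as long as no end has closed, the gap contains the interval
between the two walkers from each of the $C$-marks which gave birth to its parts.
Its width is less than $\ell$, which bounds the ages of these marks. By (P), no
end can close during that time. In particular, a young gap of width at least two
cannot die, and becomes old within the time $\ell$.

Divide time into periods of length $T$. Let $G^-,G,G^+$ be three consecutive old
gaps at the beginning of a period. We call $G$ {\em quiet} if, during the whole
period,
\begin{itemize}
\item none of the three gaps dies, merges with an old gap, or has width at least
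$\ell$;
\item in the region between $G^-$ and $G^+$, which includes $G$, no near mark
falls and no young gap reaches the width $\ell$.
\end{itemize}

\begin{lemma}
W.o.p., no gap is quiet.
\end{lemma}

\noindent {\bf Proof}: Let the period be $[0,T]$. Put $d=\lambda/(qT)$ and
$F=\lambda(1+\sqrt T)$. Then $F=o(d)$ and $d<M$. Consider the space-time
parallelograms
$$\{(x,t):\ y_0\leq x\mp t\leq y_0+d,\ \ t_0\leq t\leq t_0+T/4\}.$$
The mean number of $C$-marks in one of them is about $\lambda/4$. Hence w.o.p.
each of them contains a $C$-seed and at most $K\lambda$ $C$-marks. We assume this
event, suppose that $G$ is quiet, and derive a contradiction. A merger of $G$ with
a young gap is called an {\em absorption}.

{\em Step 1. Absorptions are frequent.} Every time interval of length $3T_0$
contains one. Otherwise $G$ becomes free of $C$ by Lemma 1, and then dies within
the time $\ell$.

{\em Step 2. The state of $G$ when an end closes.} Consider the absorptions in
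$[\ell,T-10\ell]$. By symmetry, we may assume that the first one is on the right.
Let $t_1$ be the time of an absorption on the right and $t_2$ the time of the next
absorption in this interval. Let $\sigma$ be the right walker started from the
right end of $G$ just after $t_1$. By (Y) and (P), after an absorption the
corresponding end of $G$ does not close for a time $99\ell$, or until the period
is over.

Suppose that the right end follows $\sigma$ and closes at a time
$t_*\leq t_2+\ell$. Then $t_*\geq t_1+99\ell$. By (P), the $A$ which reaches the
end has an ancestor at time $t_*-10\ell$. This ancestor lies in $G$, because a
young gap containing it would be absorbed between $t_1$ and $t_2$. Let $H$ be the
$A$-domain containing this line of descent. While $H$ has $C$ on its left, its
left front moves left at least as fast as a walker. The right end of $G$ moves
right, and $G$ is narrower than $\ell$. Hence $H$ touches the left end of $G$ by
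time $t_*-9\ell$, and it does so until $\min(t_*,t_2)$. If $t_*<t_2$, then $G$
consists of $A$ only from $t_*$ until $t_2$. In either case,
\begin{equation}
\mbox{the left end of $G$ is an $A$-end throughout } [t_2-8\ell,\,t_2).
\label{left}
\end{equation}

{\em Step 3. All the absorptions are on the right.} Suppose that the one at $t_2$
is on the left. The left end then moves outward during $[t_2,t_2+10\ell]$. Since
$G$ stays narrower than $\ell$, there is no absorption on the right in
$[t_2,t_2+\ell]$, and the right end closes by time $t_2+\ell$. So (\ref{left})
holds, and the left end of $G$ follows a right walker before $t_2$. By (Y), the
right end of the absorbed gap follows a parallel walker, which started more than
$R$ away less than $\ell$ units of time before $t_2$. These two ends cannot meet,
a contradiction.

Moreover, just after $t_2$ the right end of $G$ is not to the left of $\sigma$.
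This is clear if it did not close before $t_2$. If it closed at $t_*<t_2$, it
follows a left walker during $[t_*,t_2)$, by Step 2. The left end of the absorbed
gap follows a parallel walker from a distant $C$-mark. As above, this mark cannot
have occurred after $t_*$. Hence a part of the absorbed gap existed at time $t_*$
to the right of $\sigma$. By (Y), its right end has stayed ahead of $\sigma$ or
level with it.

{\em Step 4. Absorptions are rare.} Unroll the ring and use the coordinate
$y=x-t$. Let $y_1,\dots,y_n$ be the coordinates of the right end of $G$ just after
the successive absorptions in $[\ell,T-10\ell]$. By Step 3 and (\ref{walk}),
\begin{equation}
y_j\geq y_i-F\qquad\mbox{for } i<j. \label{mono}
\end{equation}
The left end of $G^+$ never moves right faster than a right walker. Its coordinate
is therefore at least $y_n-F$ at all times before the last absorption.

Take a $C$-seed with $y\in[y_n-2d,y_n-d]$ and $t\in[T/4,T/2]$. Let $\sigma$ be the
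walker started at the preceding absorption. If the seed is not to the right of
$\sigma$, then all later absorptions have $y_j\geq y_n-3d$, by Step 3. Otherwise
the seed lies between $G$ and $G^+$. It is a distant mark, so it lies in, or
creates, a young gap which has width at least two a unit of time later. This gap
merges with $G$ or $G^+$ within the time $\ell$. It cannot merge with $G^+$, whose
left end has the coordinate at least $y_n-F$. So it is absorbed by $G$. In both
cases, by (\ref{mono}), all the absorptions after $T/2+\ell$ have
$y_j\in[y_n-3d,y_n+F]$.

By (Y), each of these absorptions gives $G$ a right end which comes from a
different $C$-mark, with the coordinate in $[y_n-4d,y_n+d]$. There are
$O(\lambda)$ such marks. By Step 1, there are at least $\tau^\theta/10$ such
absorptions. This is a contradiction for large $\beta$. \hfill$\square$

\begin{lemma}
Let $g(t)$ be the number of gaps at time $t$. Then
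$$\mathbb E\int_{\lambda T}^{(\lambda+1)T}g(t)\,dt\leq KT\tau^{17\theta}.$$
\end{lemma}

\noindent {\bf Proof}: Let $n_k$ be the number of old gaps at the beginning of the
$k$-th period. In that period, let $Y_k$ be the number of near marks, and let
$Z_k$ be the number of deaths of old gaps and mergers between old gaps.

Let $W_k$ count the moments at which a young gap, or one of the $n_k$ gaps which
has not yet merged with an old gap, has width at least $\ell$ for the first time
in the period. At each such moment, choose an interval of length $\ell$ in that
gap. Its middle third stays in the gap for the next $\ell/4$ units of time. The
middle thirds chosen during any time interval of this length are disjoint, so
$$W_k\leq KMT/\ell^2=K\tau^{17\theta}.$$

By Lemma 3, each of the $n_k$ gaps fails to be quiet, provided that $n_k\geq3$.
Charge it to the first event which violates the definition. Until that event,
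$G^-,G,G^+$ are consecutive old gaps, so an event is charged a bounded number of
times. Hence $n_k\leq K(Z_k+Y_k+W_k+1)$. Also $n_{k+1}\leq n_k-Z_k+Y_k+W_k$. It
follows that w.o.p.
\begin{equation}
n_{k+1}\leq(1-\kappa)n_k+KY_k+K\tau^{17\theta}. \label{rec}
\end{equation}
All these counts are bounded by $M$ plus the number of revisions, so exceptional
events contribute $o(1)$ to the expectations below.

We now estimate $Y_k$. Let $g_o$ and $g_y$ be the numbers of old and young gaps.
By (Y), sites next to young gaps leave $B$ at a total rate at least $g_y$. Sites
of old gaps turn to $B$ at a total rate at most $2g_o$. A site of a young gap
turns to $B$ only when that gap dies at width one. All but at most $M$ of these
deaths are offset by births in the same period. The number of $B$'s stays between
$0$ and $M$. Integrating over the period, we obtain
$$\mathbb E\int g_y\,dt\leq2\,\mathbb E\int g_o\,dt+KM.$$
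Since $g_o\leq n_k+Y_k+W_k$, this gives
\begin{equation}
\mathbb E\int g\,dt\leq KT\left(\mathbb En_k+\mathbb EY_k+\tau^{17\theta}\right).
\label{gaps}
\end{equation}
Near marks occur at a rate at most $KpRg$, and $pRT\to0$. So (\ref{gaps}) implies
$\mathbb EY_k=o(1)(\mathbb En_k+\tau^{17\theta})$. By (\ref{rec}),
$$\mathbb En_{k+1}\leq(1-\kappa/2)\,\mathbb En_k+K\tau^{17\theta}.$$
We have $n_0\leq M$ and $\lambda\gg\log M$, so
$\mathbb En_\lambda\leq K\tau^{17\theta}$. The lemma follows from (\ref{gaps}).
\hfill$\square$

\medskip
\noindent {\bf Proof of Theorem 2(a)}: We continue on the ring of $M$ sites.
Choose a site $x$ and a time $t\in[\lambda T,(\lambda+1/2)T]$ uniformly at random.
Put $D=\tau^{1-20\theta}$ and $L=q^{-1/2}$, so that $R\ll L\ll D$. By Lemma 4, the
probability that there is an end within the distance $D$ of $x$ at time $t$ is
$O(D\tau^{17\theta}/M)=o(1)$. The same holds at time $t+2L$. With probability
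$1-o(1)$, therefore, the interval $[x-D,x+D]$ at time $t$ is either filled with
$B$ or free of $B$.

Suppose that it is filled with $B$. With conditional probability at least
$\kappa$, the box $[x-20L,x+20L]\times[t,t+2L]$ contains exactly one $C$-mark, and
this mark is a seed in $[x-L,x+L]\times[t,t+L]$. The probability that an $A$-mark
falls within the distance $R$ of the two new ends by time $t+2L$ is $o(1)$. If
none does, then by (P) these ends exist at time $t+2L$ and lie within the distance
$D$ of $x$. That event has probability $o(1)$. Hence the interval is filled with
$B$ with probability $o(1)$.

Suppose that it is free of $B$. Since $D\gg\tau^{0.8}$, it follows from
(\ref{walk}) and (\ref{seed}) that $x$ plays $A$ at time $t+5\tau^{0.8}$.
Altogether, $x$ plays $A$ at that time with probability $1-o(1)$, uniformly in the
initial configuration.

Finally, start the original process on $N\geq M$ sites from $\mu_N^\beta$. Close
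an interval of $M$ sites into a ring and run the dynamics without errors on it,
using the same revisions. With probability $1-o(1)$, no error occurs in this
interval up to time $(\lambda+1)T$. By (\ref{walk}), the two processes then differ
only at $O(\lambda T)=o(M)$ sites near its boundary. Stationarity and translation
invariance give $\mu_N^\beta(X_i=A)=1-o(1)$, uniformly in $N\geq M$.
\hfill$\square$

\section{Summary}

For three-player games on a ring which satisfy (H1) and (H2), we showed that the
low-noise ensemble-stable configuration changes from $X^A$ to $X^B$ as the ratio
$s/r$ passes through $4/3$. Under (H3), stochastic stability does not detect this
change for any fixed number of players. Above the threshold it describes
populations of up to $e^{(2r/3+o(1))\beta}$ players, and larger populations play a
different strict equilibrium. A potential of the elementary game does not prevent
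this. We have not treated the critical case $s=4r/3$, nor cyclic games whose costs
violate (H2).

\begin{thebibliography}{99}
\bibitem{foya} D. Foster and H. P. Young, Theor. Popul. Biol. 38 (1990) 219.
\bibitem{blume} L. E. Blume, Games Econ. Behav. 5 (1993) 387.
\bibitem{ellis1} G. Ellison, Econometrica 61 (1993) 1047.
\bibitem{ellis2} G. Ellison, Rev. Econ. Stud. 67 (2000) 17.
\bibitem{mie} J. Mi\c{e}kisz, Stochastic stability in spatial three-player games,
arXiv:cond-mat/0409649 (2004).
\bibitem{mie2} J. Mi\c{e}kisz, Stochastic stability in spatial games,
arXiv:cond-mat/0409647 (2004).
\bibitem{mie3} J. Mi\c{e}kisz, Evolutionary game theory and population dynamics,
arXiv:q-bio/0703062 (2007).
\bibitem{brgr} M. Bramson and D. Griffeath, Ann. Probab. 17 (1989) 26.
\bibitem{fkb} L. Frachebourg, P. L. Krapivsky, and E. Ben-Naim,
Phys. Rev. E 54 (1996) 6186.
\bibitem{wrf} A. A. Winkler, T. Reichenbach, and E. Frey,
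Phys. Rev. E 81 (2010) 060901.
\bibitem{tain} K. Tainaka, Phys. Lett. A 176 (1993) 303.
\bibitem{frab} M. Frean and E. R. Abraham, Proc. R. Soc. Lond. B 268 (2001) 1323.
\bibitem{racz} Z. R\'acz, Phys. Rev. Lett. 55 (1985) 1707.
\bibitem{young} H. P. Young, Econometrica 61 (1993) 57.
\bibitem{lss} T. M. Liggett, R. H. Schonmann, and A. M. Stacey,
Ann. Probab. 25 (1997) 71.
\bibitem{durr} R. Durrett, Ann. Probab. 12 (1984) 999.
\end{thebibliography}
\end{document}
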